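# Superlinear Convergence of Trust Region Methods With Scale-Invariant Scalar Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalfan, Byrd, and Schnabel [1998] proved that a trust region PSB method remains q-superlinearly convergent when its update at a rejected trial point uses only the function value there. They asked whether this is possible with scale-invariant updates, and proposed a rank-one formula that they could not analyze. We answer their question for the convex Broyden class. Suppose that the iterates converge to a point where the Hessian is positive definite and Hölder continuous, and that the steps satisfy their conditions. We show that their formula, combined with any updates from BFGS to DFP, gives q-superlinear convergence, provided that updates are skipped when a normalized trace would exceed a bound $M_k$ with $M_k\to\infty$ and $M_k=o(k)$. Only finitely many updates are skipped. We then show that BFGS needs no such safeguard if an arbitrarily small amount of sizing is added to the formula, the steps attain a fixed fraction of the optimal model decrease, and the radius is enlarged after very successful steps. Finally, an example in four variables shows that, for the original formula and step conditions, the safeguard can be neither dropped nor relaxed to linear growth.

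## 1. Introduction

Trust region quasi-Newton methods are widely used for the unconstrained problem

$$\text{minimize } f(x),\quad x\in R^n .$$

In their classical convergence theory (Powell [1975] for the PSB update, Byrd, Khalfan, and Schnabel [1996] for the SR1), the Hessian approximation is updated at every trial point. A gradient is therefore paid for even when the point is discarded. Khalfan, Byrd, and Schnabel [1998] removed this cost for the PSB method by means of a *scalar update*, which makes the model interpolate the function value at a rejected point. Their main result, Theorem 2.7, gives q-superlinear convergence when the iterates converge to a point where the Hessian is positive definite and Lipschitz continuous.

The PSB update, unlike those in the Broyden class, is not invariant under linear changes of variables. The same authors therefore posed the problem of obtaining their result with a scale-invariant scalar update. They suggested a formula, and identified bounded deterioration as the obstacle to its analysis.

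Much is known about the Broyden class with line searches; see Dennis and Moré [1974], Byrd, Nocedal, and Yuan [1987], and Jin, Jiang, and Mokhtari [2024]. Gertz [2004] adds a Wolfe line search to a trust region method. Liu, Wang, Wen, Yuan, and Zhang [2026] show that DFP with a Wolfe search can fail on a uniformly convex function with Hölder continuous Hessian. None of these papers treats scalar updates at rejected points.

In this paper we prove three results about such updates.

- Under the assumptions of the 1998 theorem, the proposed formula gives q-superlinear convergence for the whole convex Broyden class, if a scale-invariant safeguard keeps $\|B_k\|=o(k)$. The safeguard acts only finitely often (Theorem 2.5).
- A slight change in the formula makes the safeguard unnecessary for BFGS, with nearly optimal steps and a standard rule for enlarging the radius. This method also converges from any starting point on uniformly convex $C^2$ functions (Theorem 3.4).
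- Without the safeguard, the direct analog of the 1998 theorem for the proposed formula is false, and $o(k)$ cannot be replaced by $O(k)$ (Theorem 4.1).

Unsubscripted norms are $l_2$ norms, $\|v\|_X=(v^TXv)^{1/2}$, and $g_k=\nabla f(x_k)$. For a trial step $s_k$, let

$$\text{ared}_k=f(x_k)-f(x_k+s_k),\qquad \text{pred}_k=-g_k^Ts_k-\tfrac12 s_k^TB_ks_k .$$

The curvature that makes the quadratic model interpolate $f(x_k+s_k)$ is

$$\alpha_k=2\big(f(x_k+s_k)-f(x_k)-g_k^Ts_k\big). \tag{1.1}$$

It satisfies

$$\alpha_k-s_k^TB_ks_k=2(\text{pred}_k-\text{ared}_k). \tag{1.2}$$

Fix $t\in[0,1]$. Omitting subscripts, the update that we use at rejected points is

$$\hat B=\rho^tB+(\rho-\rho^t)\frac{Bss^TB}{s^TBs},\qquad \rho=\frac{\alpha}{s^TBs}. \tag{1.3}$$

It gives $s^T\hat Bs=\alpha$. At a rejected point with $\text{pred}>0$, (1.2) shows that $\rho>1$, so $\rho^tB\preceq\hat B\preceq\rho B$. The case $t=0$ is the formula proposed in 1998, and has the form of a weak secant update of Dennis and Wolkowicz [1993]. The case $t=1$ is sizing in the sense of Oren and Luenberger [1974].

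At accepted points we set $y_k=g_{k+1}-g_k$ and use

$$\hat B=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,(s^TBs)\,vv^T,\qquad v=\frac{y}{s^Ty}-\frac{Bs}{s^TBs}. \tag{1.4}$$

Here $\phi=\phi_k\in[0,1]$ is arbitrary; $\phi=0$ is BFGS and $\phi=1$ is DFP.

**Algorithm 1.1: Broyden Class Trust Region Method With Scalar Updates.**

**Step 0** Choose $\eta_1\in(0,1)$, $\eta_2\ge1$, $0<\eta_3\le\eta_4<1$, $\bar\Delta>0$, $t\in[0,1]$, and bounds $M_k\in(0,\infty]$. Choose $x_1$, a positive definite $B_1$, and $\Delta_1\in(0,\bar\Delta]$. Set $k=1$.

**Step 1** If $g_k=0$, stop.

**Step 2** Compute a trial step with $\|s_k\|\le\Delta_k$.

**Step 3** If $\text{ared}_k>0$, *accept* the step: $x_{k+1}=x_k+s_k$. Otherwise *reject* it: $x_{k+1}=x_k$.

**Step 4** If $\text{ared}_k\ge\eta_1\text{pred}_k$, call the iteration *successful* and choose $\Delta_{k+1}\in[\|s_k\|,\eta_2\|s_k\|]$. Otherwise choose $\Delta_{k+1}\in[\eta_3\|s_k\|,\eta_4\|s_k\|]$. Replace $\Delta_{k+1}$ by $\min\{\Delta_{k+1},\bar\Delta\}$.

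**Step 5** If the step was rejected, define $\hat B_k$ by (1.3). If it was accepted, define $\hat B_k$ by (1.4) when $s_k^Ty_k>0$, and let $\hat B_k=B_k$ otherwise.

**Step 6** If $\text{Tr}(B_1^{-1}\hat B_k)\le M_k$, set $B_{k+1}=\hat B_k$. Otherwise *skip* the update: $B_{k+1}=B_k$. Increase $k$ by one and return to Step 1.

Steps 1–4 are those of the 1998 algorithm, with the degenerate values $\eta_3=0$ and $\eta_4=1$ excluded. Steps 5 and 6 are invariant under linear changes of variables and need no gradient at a rejected point. Taking $M_k=\infty$ removes the safeguard.

As in the 1998 paper, we require that for some $\eta>0$

$$\text{pred}_k\ge\eta\|g_k\|\min\{\|s_k\|,\|g_k\|/\|B_k\|\}, \tag{1.5}$$

$$\|s_k\|<\Delta_k\quad\text{only if}\quad s_k=-B_k^{-1}g_k. \tag{1.6}$$

Then $\text{pred}_k>0$, and every $B_k$ is positive definite. We assume throughout that the algorithm does not stop. The letters $c$ and $C$ denote positive constants independent of $k$, whose values may change from line to line.

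## 2. Convergence of the Safeguarded Method

We first establish bounded deterioration for both updates, using the measure of Byrd and Nocedal [1989] applied to the inverse matrix. This reduces superlinear convergence to summability of the errors. We then obtain summability from the growth bound on $B_k$.

**Assumptions**

(A1) The iterates converge to a point $x_*$.

(A2) $f$ is twice continuously differentiable near $x_*$, $\nabla^2f(x_*)$ is positive definite, and $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\gamma\|x-x_*\|^\nu$ near $x_*$, for some $\gamma>0$ and $\nu\in(0,1]$.

(A3) The steps satisfy (1.5) and (1.6).

A rejected iteration is unsuccessful, so Step 4 gives

$$\Delta_{k+1}\le\max\{\eta_4\Delta_k,\ \eta_2\|x_{k+1}-x_k\|\}. \tag{2.1}$$

Hence $\Delta_k\to0$ under (A1). For large $k$ we may then define the positive definite matrix

$$G_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau\qquad\text{or}\qquad G_k=2\int_0^1(1-\tau)\nabla^2f(x_k+\tau s_k)\,d\tau,$$

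according as $s_k$ is accepted or rejected. In the first case $y_k=G_ks_k$, and in the second $\alpha_k=s_k^TG_ks_k$. In both cases,

$$|\text{ared}_k-\text{pred}_k|\le\tfrac12|s_k^T(B_k-G_k)s_k|+o(\|s_k\|^2). \tag{2.2}$$

Let $\epsilon_k\ge0$ be the least number with $e^{-\epsilon_k}G_k\preceq G_{k+1}\preceq e^{\epsilon_k}G_k$. Then $\epsilon_k\to0$.

For positive definite $B$ and $G$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G^{-1}B$, and put

$$\Psi(B,G)=\sum_i\big(\lambda_i^{-1}+\ln\lambda_i-1\big),\qquad V(B,G)=\max\{0,-\ln\lambda_1\}.$$

Let $P=\Psi$ if $t=0$, and $P=\Psi+(n+1)V/t$ if $t>0$. All these functions are nonnegative, and a bound on $P$ bounds every $\lambda_i$ and $1/\lambda_i$.

Replacing $G_k$ by $G_{k+1}$ changes each $\ln\lambda_i$ by at most $\epsilon_k$. Since the derivative of $e^{-u}+u$ is at most $2(e^{-u}+u)$ in absolute value, it follows that

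$$P(B,G_{k+1})+n\le(1+C\epsilon_k)\big(P(B,G_k)+n\big). \tag{2.3}$$

The first lemma shows that, with exact data, $P$ decreases under both updates. The statement about $V$ for (1.4) goes back to Fletcher [1970].

**Lemma 2.1** Let $B$ and $G$ be positive definite and $s\ne0$. Suppose that either

(a) $\hat B$ is given by (1.4) with $y=Gs$, and $r=\|(B-G)s\|/\|s\|$; or

(b) $\hat B$ is given by (1.3) with $\alpha=s^TGs>s^TBs$, and $r=s^T(G-B)s/\|s\|^2$.

Then $P(B,G)-P(\hat B,G)\ge0$. This difference is at least $cr^2$ when $B$ and $G$ range over a compact set of positive definite matrices. Moreover, $V$ does not increase in case (a), and it decreases by at least $t\ln\rho$ in case (b).

**Proof.** By invariance, take $G=I$ and $\|s\|=1$. Write $H=B^{-1}$, $a=s^THs$, and $b=s^TBs$. Then $\Psi=\text{Tr}\,H-\ln\det H-n$, which is convex in $H$, and $V=\max\{0,\ln\|H\|\}$.

Consider (a). For $\phi=0$ and $\phi=1$, respectively,

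$$\hat B^{-1}=(I-ss^T)H(I-ss^T)+ss^T,\qquad \det\hat B=\det B/b,$$

$$\hat B^{-1}=H-Hss^TH/a+ss^T,\qquad \det\hat B=a\det B .$$

Let $p=Hs-as$, so that $p^Ts=0$ and $ab=1+p^TBp/a$. The two decreases in $\Psi$ are

$$(a-1-\ln a)+\ln(1+p^TBp/a)\qquad\text{and}\qquad(a-1-\ln a)+\|p\|^2/a .$$

Both are nonnegative. On a compact set both are at least $c((a-1)^2+\|p\|^2)=c\|Hs-s\|^2\ge cr^2$.

The parameter $\phi$ multiplies a positive semidefinite matrix of rank at most one. By the Sherman–Morrison formula, $\hat B^{-1}$ therefore lies on the segment between the two inverses above and is dominated by the first. Convexity gives the claim for $\Psi$. The first inverse has norm at most $\max\{1,\|H\|\}$, which gives the claim for $V$.

In case (b) we have $b=1/\rho$, so $V\ge\ln\rho$. Since $\hat B\succeq\rho^tB$, $V$ decreases by at least $t\ln\rho$. If $t=0$, then

$$\hat B^{-1}=H-(\rho-1)ss^T,\qquad\det\hat B=\rho\det B,$$

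and $P$ decreases by exactly $\rho-1-\ln\rho$. If $t>0$, then $B\preceq\hat B\preceq\rho B$ shows that $\Psi$ increases by at most $n\ln\rho$, so $P$ decreases by at least $\ln\rho$. For bounded $\rho$, either decrease is at least $c(\rho-1)^2\ge cr^2$. □

We use this to show that summable errors imply superlinear convergence.

**Lemma 2.2** Suppose that (A1)–(A3) hold, that $\nabla f(x_*)=0$, that $M_k\to\infty$ or $M_k\equiv\infty$, and that $\sum_k\|x_k-x_*\|^\nu<\infty$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. For all large $k$, the update is not skipped, the iteration is successful, and $s_k=-B_k^{-1}g_k$. Furthermore,

$$\sum_k\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty. \tag{2.4}$$

**Proof.** By (2.1), $\Delta_{k+1}^\nu\le\eta_4^\nu\Delta_k^\nu+C\|x_{k+1}-x_k\|^\nu$, so $\sum\Delta_k^\nu<\infty$. By (A2), $\sum\|G_k-\nabla^2f(x_*)\|<\infty$, and hence $\sum\epsilon_k<\infty$.

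Put $P_k=P(B_k,G_k)$. Whether or not the update is skipped, Lemma 2.1 and (2.3) give

$$P_{k+1}+n\le(1+C\epsilon_k)(P_k+n).$$

Thus $P_k$ is bounded, and so is $P(\hat B_k,G_k)\le P_k$. It follows that $B_k$, $\hat B_k$, and their inverses are bounded, and that the test in Step 6 is eventually always passed.

Let $r_k$ be the quantity $r$ of Lemma 2.1 at iteration $k$. For large $k$ we now have $P_{k+1}\le P_k-cr_k^2+C\epsilon_k$, so $\sum r_k^2<\infty$.

Since $\text{pred}_k>0$ and $B_k^{-1}$ is bounded, $\|s_k\|\le C\|g_k\|$. Then (1.5) gives $\text{pred}_k\ge c\|s_k\|^2$, and (2.2) gives $\text{ared}_k/\text{pred}_k\to1$. Thus all late iterations are successful.

If all late steps had $\|s_k\|=\Delta_k$, the radius would eventually be nondecreasing, contradicting $\Delta_k\to0$. By (1.6), there are therefore arbitrarily late $k$ with $s_k=-B_k^{-1}g_k$. For such $k$,

$$\|g_{k+1}\|=\|(G_k-B_k)s_k\|=r_k\|s_k\|. \tag{2.5}$$

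Hence $\|s_{k+1}\|\le Cr_k\|s_k\|<\|s_k\|\le\Delta_{k+1}$, and the next step is again a quasi-Newton step. By induction (2.5) holds for all large $k$. Since $\|g_k\|$ and $\|x_k-x_*\|$ are of the same order, (2.4) follows. □

The next two lemmas provide summability. They adapt the counting argument of Powell [1984] so that it yields a rate of convergence. Let

$$\omega_k=\min_{j\le k}\|g_j\|,\qquad\Lambda_k=1+\max_{j\le k}\|B_j\|,$$

and let $N_k$ be the number of successful iterations before iteration $k$.

**Lemma 2.3** Suppose that (A3) holds, and that there are $L,\delta>0$ such that for all large $k$

$$|f(x_k+s)-f(x_k)-g_k^Ts|\le L\|s\|^2\quad\text{whenever }\|s\|\le\delta. \tag{2.6}$$

Then

$$\text{pred}_k\ge c\,\omega_k^2/\Lambda_k,\qquad k\le C\big(1+N_k+\ln(\omega_1/\omega_k)+\ln\Lambda_k\big). \tag{2.7}$$

**Proof.** Choose $c_0\in(0,1)$ with $c_0\omega_1\le\delta$ and $(L+1)c_0\le\eta(1-\eta_1)$. Let $k$ be large.

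Suppose that $\|s_k\|\le c_0\omega_k/\Lambda_k$. Then $s_k$ is shorter than the quasi-Newton step, so $\|s_k\|=\Delta_k$. Also $\text{pred}_k\ge\eta\|g_k\|\|s_k\|$, and therefore

$$|\text{ared}_k-\text{pred}_k|\le(L+1)\Lambda_k\|s_k\|^2\le(1-\eta_1)\text{pred}_k .$$

The iteration is successful and $\Delta_{k+1}\ge\Delta_k$. In the opposite case, $\Delta_{k+1}\ge\eta_3c_0\omega_k/\Lambda_k$.

Since $\omega_k/\Lambda_k$ is nonincreasing, induction gives $\Delta_k\ge c\,\omega_k/\Lambda_k$. By (1.6), $\|s_k\|\ge\min\{\Delta_k,\|g_k\|/\Lambda_k\}$, so (1.5) gives the first inequality. The second follows by taking logarithms in

$$c\,\omega_k/\Lambda_k\le\Delta_k\le\Delta_1\eta_2^{N_k}\eta_4^{k-1-N_k}.\qquad\square$$

**Lemma 2.4** (a) If the hypotheses of Lemma 2.3 hold, $\{f(x_k)\}$ is bounded below, and $\|B_k\|=O(k)$, then $\liminf\|g_k\|=0$.

(b) If (A1)–(A3) hold and $\|B_k\|=o(k)$, then $\nabla f(x_*)=0$ and $\|x_k-x_*\|=O(k^{-m})$ for every $m$.

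**Proof.** If $T_k\ge c_1k$ for $k\ge k_1$, where $c_1>0$, summation by parts gives

$$\sum_{j=k_1}^{k-1}\frac{T_{j+1}-T_j}{j}\ge-\frac{T_{k_1}}{k_1}+\sum_{j=k_1+1}^{k-1}\frac{T_j}{j(j-1)}\ge c_1\ln k-C. \tag{2.8}$$

For (a), suppose that $\omega_k$ is bounded away from zero. By (2.7), $N_k\ge ck$ for large $k$, and $f(x_k)-f(x_{k+1})\ge c(N_{k+1}-N_k)/k$. Then (2.8) gives $f(x_k)\to-\infty$, a contradiction.

For (b), note that (2.6) holds, so $\nabla f(x_*)=0$ by (a). For large $k$, the numbers $F_k=f(x_k)-f(x_*)$, $\|g_k\|^2$, and $\|x_k-x_*\|^2$ are of the same order. Since $F_k$ is nonincreasing, $\omega_k^2\ge cF_k$.

Put $\ell_k=-\ln F_k$ and $T_k=N_k+\ell_k$. The two inequalities in (2.7) give, for large $k$,

$$\ell_{k+1}-\ell_k\ge c(N_{k+1}-N_k)/\Lambda_k,\qquad T_k\ge c_1k .$$

The first of these implies $\ell_{k+1}-\ell_k\ge c_2(T_{k+1}-T_k)/\Lambda_k$ for some $c_2>0$. For any $\varepsilon>0$ we eventually have $\Lambda_k\le\varepsilon k$, so (2.8) gives

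$$\ell_k\ge(c_1c_2/\varepsilon)\ln k-C_\varepsilon .$$

As $c_1$ and $c_2$ do not depend on $\varepsilon$, this proves (b). □

We can now prove the first main result.

**Theorem 2.5** Suppose that (A1)–(A3) hold, with any $t\in[0,1]$ and any $\phi_k\in[0,1]$.

(a) If $M_k\to\infty$ and $M_k/k\to0$, then $\nabla f(x_*)=0$ and the iterates of Algorithm 1.1 converge q-superlinearly to $x_*$. Only finitely many steps are rejected, only finitely many updates are skipped, and (2.4) holds.

(b) If $M_k\equiv\infty$ and $\nabla f(x_*)=0$, then the convergence is q-superlinear if and only if $\|B_k\|=o(k)$.

**Proof.** In case (a), Step 6 ensures that $\|B_k\|\le\|B_1\|\,\text{Tr}(B_1^{-1}B_k)=o(k)$. Whenever $\|B_k\|=o(k)$, Lemma 2.4(b) supplies the hypotheses of Lemma 2.2. This proves (a) and one direction of (b).

Conversely, q-superlinear convergence implies $\sum\|x_k-x_*\|^\nu<\infty$, and then $\{B_k\}$ is bounded by Lemma 2.2. □

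With the bounds in (a), Lemma 2.4(a) also gives $\liminf\|g_k\|=0$ for every $f$ that is bounded below and has a Lipschitz gradient. For a uniformly convex $C^2$ function it shows that (A1) holds automatically. These statements include the DFP update.

## 3. Convergence of the BFGS Method Without a Safeguard

In this section $\phi_k=0$, $M_k\equiv\infty$, and $t$ is any number in $(0,1]$. We no longer assume that the iterates converge, but we ask more of the steps.

**Assumptions**

(A4) For all large $k$, $x_k$ lies in a compact convex set, in a neighborhood of which $\nabla^2f$ is continuous and positive definite.

(A5) The steps satisfy (1.6), and for some $\eta>0$,
$$\text{pred}_k\ge\eta\max_{\|s\|\le\Delta_k}\big(-g_k^Ts-\tfrac12s^TB_ks\big).$$

(A6) There are $\eta_5\in[\eta_1,1)$ and $\eta_6\in(1,\eta_2]$ such that $\text{ared}_k\ge\eta_5\text{pred}_k$ implies $\Delta_{k+1}\ge\min\{\eta_6\|s_k\|,\bar\Delta\}$.

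Assumption (A4) follows from (A1) and (A2). It also holds from any starting point if $f$ is $C^2$ and uniformly convex. Assumption (A5) implies (A3). It is satisfied by the exact solution of the subproblem, and by conjugate gradients run until they reach the boundary or the quasi-Newton step (Yuan [2000]).

We will prove linear convergence and then apply Lemma 2.2. For this purpose we need a measure that grows only logarithmically in both large and small eigenvalues. We use the divergence studied by Sra [2016],

$$\Phi(B,G)=\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ \ge0 .$$

Log-determinant measures were used for a related purpose by Rodomanov and Nesterov [2021]. Each term of $\Phi$ is Lipschitz in $\ln\lambda_i$ with constant $1/2$, and $1+\lambda_n\le4e^{2\Phi}$.

**Lemma 3.1** Let $\hat B$ be the BFGS update of $B$ with $y=Gs$. Put $b=s^TBs/s^TGs$, $W=(G+B)^{-1}$, and $d=\Phi(B,G)-\Phi(\hat B,G)$. Then $d\ge0$ and

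$$\max\{b,1/b\}\le4e^{2d},\qquad(G+\hat B)^{-1}\preceq4e^{2d}W. \tag{3.1}$$

If $d\le1$, then with an absolute constant $C$,

$$|b-1|\le C\sqrt d,\qquad\|(B-G)s\|_W\le C\sqrt d\,\|s\|_G,\qquad(G+\hat B)^{-1}\preceq(1+C\sqrt d)W. \tag{3.2}$$

**Proof.** Take $G=I$ and $\|s\|=1$. Put $w=Bs/\sqrt b$ and $J=I+B-ww^T$. Then $J\succeq I$, $Js=s$, and

$$I+B=J+ww^T,\qquad I+\hat B=J+ss^T .$$

Let $\sigma=\|w-s\|_{J^{-1}}$. Since $s^TJ^{-1}s=1$ and $s^TJ^{-1}w=\sqrt b$, we have $\sigma\ge|\sqrt b-1|$. Using $\det\hat B=\det B/b$, we find

$$e^d=\frac{1+w^TJ^{-1}w}{2\sqrt b}=1+\frac{\sigma^2}{2\sqrt b}\ge\frac{1+b}{2\sqrt b}.$$

This gives $d\ge0$ and the bound on $b$ and $1/b$. It also gives

$$I+B\preceq(1+w^TJ^{-1}w)J\preceq4e^{2d}(I+\hat B),$$

which completes (3.1).

If $d\le1$, then $\sigma\le C\sqrt d$. The inequalities (3.2) now follow from $|\sqrt b-1|\le\sigma$, from $W\preceq J^{-1}$, and from

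$$(B-I)s=\sqrt b\,(w-s)+(\sqrt b-1)s,\qquad ww^T-ss^T\preceq(2\sigma+\sigma^2)J.\qquad\square$$

At an accepted step, let $d_k$ be the number $d$ of Lemma 3.1 with $G=G_k$. At a rejected step, let $d_k=\ln\rho_k$. The next lemma shows that these numbers are small on average. This is where $t>0$ is needed.

**Lemma 3.2** Suppose that (A4) and (A5) hold. Then $\Delta_k\to0$, and $d_k\ge\ln(1+\eta/4)$ at rejected steps. Moreover, for some $k_0$,

$$\sum_{j=k_0}^kd_j=o(k),\qquad\ln(1+\|B_k\|)=o(k).$$

**Proof.** Since $\text{pred}_k>0$, the model decreases by at least $s_k^TB_ks_k/8$ along the step $s_k/2$. By (A5),

$$s_k^TB_ks_k\le(8/\eta)\,\text{pred}_k .$$

With (1.2), this gives $\rho_k\ge1+\eta/4$ at rejected steps. At late successful steps, the same two relations and (A4) give

$$c\|s_k\|^2\le\alpha_k\le C\,\text{pred}_k\le C\,\text{ared}_k\to0 .$$

Unsuccessful steps shrink the radius by at least the factor $\eta_4$, so $\Delta_k\to0$. Consequently $G_k$ is defined for large $k$, with $\mu I\preceq G_k\preceq\mu^{-1}I$ for some $\mu>0$. By uniform continuity of the Hessian, (2.2) holds and $\epsilon_k\to0$.

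Let $Q_k=\Phi(B_k,G_k)+(n+1)V(B_k,G_k)/t\ge0$. For fixed $G_k$, a scalar update increases $\Phi$ by at most $(n/2)\ln\rho_k$ and decreases $V$ by at least $t\ln\rho_k$. A BFGS update decreases $\Phi$ by $d_k$ and does not increase $V$. Hence

$$Q_{k+1}\le Q_k-d_k+C\epsilon_k .$$

Summing gives $Q_k=o(k)$ and $\sum d_j=o(k)$. The bound on $B_k$ follows from $1+\lambda_n\le4e^{2\Phi}$. □

We measure progress by

$$\theta_k=\big(g_k^T(G_k+B_k)^{-1}g_k\big)^{1/2},\qquad Y_k=\ln\theta_k+\ln^+(\kappa\theta_k/\Delta_k),$$

where $\kappa=\sqrt{\mu/2}$ and $\ln^+u=\max\{0,\ln u\}$. The second term of $Y_k$ penalizes a radius that is too small.

**Lemma 3.3** Suppose that (A4)–(A6) hold. Then $Y_{k+1}\le Y_k-c+Cd_k$ for all large $k$.

**Proof.** We omit the subscript $k$, and use $b$ and $W$ as in Lemma 3.1. We need three estimates:

$$\|s\|_G\le2\theta\sqrt{1+b}\,/\,b, \tag{3.3}$$

$$\theta^2\le b\|s\|_G^2\quad\text{if }\|s\|<\Delta, \tag{3.4}$$

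$$\text{pred}\ge c\,\theta\min\{\theta,\Delta\}. \tag{3.5}$$

The first follows from $\frac12b\|s\|_G^2<-g^Ts\le\theta\sqrt{1+b}\,\|s\|_G$. The second follows from $\theta^2\le g^TB^{-1}g$ and (1.6). For the third, take $\tau=\min\{1,\sqrt\mu\,\Delta/\theta\}$. The step $-\tau Wg$ lies in the trust region and decreases the model by at least $\tau\theta^2/2$, so (A5) applies.

Suppose first that the step is accepted and $d\le d_0$, where $d_0$ is a small constant to be fixed. By (3.2), $b\in[1/2,2]$, so $\|s\|_G\le C\theta$ and

$$\text{pred}\ge c\,\theta\|s\|\ge c\|s\|^2 .$$

By (2.2) and (3.2), $\text{ared}\ge\eta_5\text{pred}$ when $d_0$ is small and $k$ is large. Thus $\Delta_{k+1}\ge\eta_6\|s\|$.

Next, write $g_{k+1}=g+\frac12(G+B)s-\frac12(B-G)s$, and observe that

$$\|g+\tfrac12(G+B)s\|_W^2=\theta^2-\text{pred}+\tfrac14(1-b)\|s\|_G^2 .$$

Using all three parts of (3.2), and then replacing $G_k$ by $G_{k+1}$, we obtain

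$$\theta_{k+1}^2\le\big(1+C\sqrt{d_0}+C\epsilon_k\big)\theta^2-\text{pred}. \tag{3.6}$$

The constants so far do not depend on $d_0$. We distinguish two cases, taking $d_0$ small and $k$ large in each.

If $\eta_6\|s\|\ge\kappa\theta$, then $\text{pred}\ge c\theta^2$, and (3.6) gives $\theta_{k+1}\le e^{-c}\theta$. Also $\Delta_{k+1}\ge\kappa\theta\ge\kappa\theta_{k+1}$. Hence $Y_{k+1}=\ln\theta_{k+1}\le Y_k-c$.

If $\eta_6\|s\|<\kappa\theta$, then (3.4) forces $\|s\|=\Delta$. Thus $\Delta_{k+1}\ge\eta_6\Delta$ and $\kappa\theta/\Delta>\eta_6$. By (3.6), $\theta_{k+1}\le\eta_6^{1/4}\theta$. Hence $Y_{k+1}\le Y_k-\frac12\ln\eta_6$.

It remains to treat rejected steps, and accepted steps with $d>d_0$. For all of these, $d$ is bounded below by a positive constant. It is therefore enough to show that $Y_{k+1}\le Y_k+C(1+d)$.

At a rejected step $B_{k+1}\succeq B$, so $\theta_{k+1}\le C\theta$. At an accepted step $\|g_{k+1}\|_W\le\theta+\|s\|_G$, so (3.1) and (3.3) give $\theta_{k+1}\le Ce^{Cd}\theta$. In both cases $b\le4e^{2d}$, since $b=1/\rho<1$ at a rejected step. By (3.4),

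$$\Delta_{k+1}\ge\eta_3\|s\|\ge\eta_3\min\{\Delta,\ ce^{-d}\theta\}.$$

These bounds on $\theta_{k+1}$ and $\Delta_{k+1}$ give the required inequality. □

**Theorem 3.4** Consider Algorithm 1.1 with BFGS updates, no safeguard, and $t\in(0,1]$. If (A4)–(A6) hold, then the iterates converge r-linearly to a local minimizer $x_*$. If (A2) also holds at $x_*$, then the convergence is q-superlinear, only finitely many steps are rejected, and (2.4) holds.

**Proof.** By Lemmas 3.2 and 3.3, $\ln\theta_k\le Y_k\le-ck+o(k)$. Since $\|g_k\|^2\le\|G_k+B_k\|\,\theta_k^2$ and $\ln(1+\|B_k\|)=o(k)$, the gradients converge r-linearly to zero.

By (A4), $\|x_k-x_j\|\le C\|g_k-g_j\|$ for large $j$ and $k$. Thus the iterates converge r-linearly to a stationary point with positive definite Hessian. Under (A2), Lemma 2.2 gives the remaining claims. □

## 4. Necessity of the Safeguard

We return to the rank-one formula, $t=0$, and the step conditions (A3). The example below makes one eigenvalue of $B_k$ grow through repeated rejections. Its growth weakens (1.5) enough to permit further rejections.

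**Theorem 4.1** Let $t=0$, $\eta_2>1$, and $\delta>0$, and let the other constants in Step 0 be arbitrary. There are a uniformly convex function $f$ on $R^4$ with Lipschitz Hessian, and initial values $x_1,B_1,\Delta_1$, with the following property. For any $\phi_k\in[0,1]$ and any $M_k\ge5+\delta k$, including $M_k\equiv\infty$, Algorithm 1.1 has a run satisfying (A1)–(A3) in which infinitely many steps are rejected and

$$ck^{-1/4}\le\|x_k-x_*\|\le Ck^{-1/4},\qquad ck\le\|B_k\|\le Ck .$$

**Proof.** Fix $q\in(\eta_4,1)$ and $K=\max\{2,1/(1-\eta_1)\}$. We will choose a constant $L\ge16$ depending only on the algorithm parameters, and then a large integer $j_0$. Terms $o(1)$ tend to zero as $j_0\to\infty$, uniformly over the run.

*The function.* Let $\chi$ be a smooth function supported in $q^{1/2}<|u|<q^{-1/2}$, equal to 1 near $-1$ and to 2 near $1$. Write $x=(\xi,\zeta,z)\in R\times R\times R^2$ and $a_j=q^j$, and define

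$$f(x)=\tfrac12\|x\|^2+\psi(\xi),\qquad\psi(\xi)=\sum_{j\ge j_0}a_j^3\,\chi(\xi/a_j).$$

The terms of $\psi$ have disjoint supports and uniformly bounded third derivatives. Hence $\psi''$ is Lipschitz and $|\psi''|=o(1)$. So $f$ is uniformly convex, with minimizer $x_*=0$.

Near $-a_j$ we have $\psi=a_j^3$, and near $a_j$ we have $\psi=2a_j^3$. Every point that we visit has $\xi$ in one of these intervals or $\xi=0$. At such points $\nabla f(x)=x$, so $y=s$ for every accepted step. If also $Bs=s$, then (1.4) leaves $B$ unchanged, and pred equals the decrease in $\frac12\|x\|^2$.

*The cycle.* The run consists of cycles. Each begins, for some $a=a_j$ and $\Lambda$, in the state

$$x=(0,0,z),\quad B=\text{diag}(1,\Lambda,1,1),\quad f(x)=L\Lambda^{-1/2},\quad L\le\Lambda a^2<L/q^2,\quad\tfrac32a\le\Delta\le2a/q. \tag{4.1}$$

We start with $j=j_0$, $\Lambda=\Lambda^0:=La_{j_0}^{-2}$, and $\Delta=2a_{j_0}$. Every step will have length equal to the current radius, so (1.6) holds.

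During a cycle, $f$ changes by $O(a^3)$ and $|\xi|\le a$, so $\|z\|$ is of order $\sqrt a$. Suppose that the length of the $z$-component of a step is prescribed and of order $a$. By choosing its direction, we can then give $\frac12\|z\|^2$ any prescribed change of size $O(a^2)$.

In particular, we can take *idle* steps, which change only $z$ and have $\text{ared}=\text{pred}=a^3$. They leave $B$ unchanged, and each allows the radius to be multiplied by any number in $[1,\eta_2]$. A cycle has four main steps.

(i) Move from $\xi=0$ to $\xi=-a$, keeping $\zeta=0$. Choose the $z$-component so that the step has length $\Delta$ and $\text{pred}=(1+\eta_1/2)a^3$. Then $\text{ared}=\eta_1a^3/2$, so the step is accepted but unsuccessful. The matrix is unchanged. Take the new radius to be $\eta_4\Delta\le2a\eta_4/q$.

(ii) Let $a'=(a^2-2a^3)^{1/2}$ and $\sigma=(a^3/\Lambda)^{1/2}$. The step $s=(a+a',\sigma,0)$ has length $2a(1+o(1))$. Raise the radius to this length by idle steps, and try $s$. We find

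$$\text{pred}=a^3/2,\qquad\text{ared}=-\sigma^2/2,$$

so $s$ is rejected. With $\beta=s^TBs$, we have $\beta=4a^2(1+o(1))$ and $\alpha-\beta=a^3+\sigma^2=a^3(1+o(1))$. The update (1.3) changes only the leading $2\times2$ block, and gives

$$\hat B_{11}=1+\frac{(\alpha-\beta)(a+a')^2}{\beta^2},\qquad\hat B_{22}=\Lambda\Big(1+\frac{(\alpha-\beta)a^3}{\beta^2}\Big),\qquad(\hat B^{-1})_{22}=\frac1\Lambda\Big(1-\frac{(\alpha-\beta)a^3}{\alpha\beta}\Big).$$

Take the new radius to be $\eta_4\|s\|$.

(iii) Let $a''=(a^2-2Ka^3)^{1/2}$. Raise the radius to $a+a''$ by idle steps, and take the step $(a+a'',0,0)$. Then

$$\text{ared}=(K-1)a^3,\qquad\text{pred}=\big(K-\tfrac12+o(1)\big)a^3,$$

so the step is successful. Keep the radius. Since $y=s$ lies along the first axis, (1.4) produces $\text{diag}(1,\Lambda',1,1)$, where

$$\Lambda'=\frac{1-\phi}{(\hat B^{-1})_{22}}+\phi\hat B_{22}=\Lambda\Big(1+\frac{a^2}{16}(1+o(1))\Big). \tag{4.2}$$

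(iv) Return to $\xi=0$ with a step of length $a+a''$, keeping $\zeta=0$. Choose its $z$-component so that the new function value is $L(\Lambda')^{-1/2}$. By (4.1) and (4.2), the total decrease of $f$ over the cycle is then between $q\sqrt L\,a^3/33$ and $\sqrt L\,a^3/31$.

The number of idle steps in a cycle is bounded in terms of $\eta_2$ and $\eta_4$. The earlier steps have therefore used at most $C_1a^3$ of this decrease, with $C_1$ independent of $L$. In the present step $\text{ared}=\text{pred}+2a^3$. If $L$ is large enough, it follows that $\text{pred}\ge a^3$ and the step is successful. Keep the radius. Now (4.1) holds again, with $\Lambda'$ in place of $\Lambda$ and with either $a$ or $qa$ in place of $a$.

*Verification.* Every step has $\text{pred}\ge a^3/2$. Throughout the cycle,

$$\|g\|^2/\|B\|\le2L\Lambda^{-3/2}\le2L^{-1/2}a^3\le a^3/2 .$$

Thus (1.5) holds with $\eta=1$. All radii are below $\bar\Delta$ when $j_0$ is large.

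By (4.1) and (4.2), each cycle increases $\Lambda$ by an amount between $L/17$ and $L/(15q^2)$. Since the cycles have bounded length, $\|B_k\|$ is of order $k$ and $f(x_k)$ is of order $k^{-1/2}$. This gives the stated rates.

Finally, $\text{Tr}(B_1^{-1}\hat B_k)\le4+o(1)+Ck/\Lambda^0$, with $C$ independent of $j_0$. This is at most $5+\delta k$ for large $j_0$, so no update is skipped. □

## 5. Discussion

Scale invariance does not require a gradient at rejected points. The term $B_ks_k$, which obstructed the earlier analysis, disappears when the rank-one formula is written for the inverse matrix. With exact data, the formula lowers $\Psi$ by exactly $\rho-1-\ln\rho$, and every update in the convex Broyden class leaves $\Psi$ no larger.

What the rank-one formula can do is increase a large eigenvalue when the missing curvature belongs to another direction. Theorem 4.1 shows that this can go on forever. Theorems 2.5 and 3.4 give two remedies. A slowly growing bound, such as $M_k=2n\sqrt k$, works for the whole class. For BFGS with nearly optimal steps it is enough to take $t>0$, because each rejection then raises the smallest eigenvalue by a factor that pays for the growth of the others.

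Several cases remain open. Our example uses the freedom allowed by (1.5), and its steps are far from solving the subproblem. We have not determined whether $t=0$ needs a safeguard when the subproblem is solved exactly, or whether Theorem 3.4 extends to $\phi_k>0$. The SR1 update lies outside the convex class and is not covered. We have also made no computational comparison of different values of $t$.
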